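# Optimal Communication for Sparse Histogram Aggregation with Any Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server wants the average of $n$ binary $k$-sparse vectors in dimension $d$, within $\ell_1$ distortion $D$ and with failure probability $\delta$. Ye and Fan recently determined the leading term of the expected communication when $d$ is superpolynomial in $nk$. What happens when there are more users?

For each fixed $0<\delta<1$, we determine the optimal cost up to constant factors, for both heterogeneous and homogeneous encoders. The result holds for every $n$, every $k$, every $D<k$, and every $d$ above a constant multiple of $k$. We also find the exact leading constant when $n\ll dk/D^2$, a range that cannot be extended to $n\gg dk/D^2$. For fixed parameters, we reduce the remainders $O(\log\log d)$ and $o(\log d)$ of Ye and Fan to $O(1)$. The heterogeneous cost first rises and then falls as users are added, while the homogeneous cost is of the order of its running maximum. Homogeneity can therefore cost a factor $k\log(d/k)$, and this order is the largest possible.

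## I. Introduction

Histograms are often collected from populations that are at least as large as the set of categories. Supports then overlap, and the server need not hear from everyone. We ask how the communication cost depends on the size of the population.

We use the model of Ye and Fan [1]. Each of $n$ users has a vector $x_i\in\{0,1\}^d$ with at most $k$ ones, and the target is $u=\frac1n\sum_ix_i$. All parties see free public randomness $R$. User $i$ sends a possibly empty string $M_i\in\{0,1\}^*$, and the server computes $\hat u$ from $R$ and $M=(M_1,\dots,M_n)$.

**Definition 1.** An execution *succeeds* if $\|\hat u-u\|_1\le D$. A protocol is *$(D,\delta)$-accurate* if it succeeds with probability at least $1-\delta$ on every input. Its *cost* is the maximum over inputs of $\mathbb E\sum_i|M_i|$.

Given $R$, the users apply independent channels to their inputs. These channels are arbitrary in the *heterogeneous* model and identical in the *homogeneous* model. The optimal costs are denoted by $C_{\rm het}\le C_{\rm hom}$.

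We always take $0\le D<k$ and write

$$
N=nk,\qquad q=\frac dk,\qquad g=k-D,\qquad t=nk-\lfloor nD\rfloor=\lceil ng\rceil,
$$

$$
n_0=\frac{dk}{D^2},\qquad n_*=\min\{n,n_0\},\qquad m=\lceil n_*g\rceil ,
$$

with $n_0=\infty$ if $D=0$. Note that $n_0\ge q$ and $m\le t$.

Unless stated otherwise, $0<\delta<1$ is fixed and

$$
d\ge rk,\qquad r=\lceil 3/(1-\delta)\rceil\ge4. \tag{1}
$$

For $\delta\le1/4$ this is simply $d\ge4k$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend on $\delta$ alone. We write $\log$ for the binary logarithm.

## II. Overview

### A. Prior Works and Existing Results

The closest work is [1], which builds on the fixed-length covering codes of [2]. Let $\Lambda(\delta)$ be the least value of $\mathbb E\sum_iJ_i$ over variables $J_i\in\{0,\dots,k\}$ that are i.i.d. given a public variable and satisfy $\mathbb P(\sum_iJ_i\ge t)\ge1-\delta$. By letting user $i$ name up to $J_i$ active coordinates, Ye and Fan prove, for $0\le\delta<1$,

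$$
C_{\rm het}\le(1-\delta)t\lceil\log d\rceil,\qquad C_{\rm hom}\le\Lambda(\delta)\lceil\log d\rceil. \tag{2}
$$

For fixed $n,k,D,\delta$, they show that these bounds are tight up to $O(\log\log d)$ and $o(\log d)$, respectively [1, Theorems 2 and 3]. Their explicit converse requires $d\ge N$ and loses an additive $N\log(2N)$. It therefore gives the leading term only when $\log N=o(\log d)$.

A related literature estimates a population mean with a fixed budget of $\ell$ bits per user [4]–[7]. For sparse Bernoulli vectors with $2\log d\le\ell\le k\log d$ and enough users, Barnes et al. [4] place the squared error between the orders $k^2\log(d/k)/(n\ell)$ and $k^2\log d/(n\ell)$. Fixed budgets do not capture our setting, where the average user may send far less than one bit. A separation between identical and user-dependent encoders is known for locally private estimation without public randomness [10].

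Several of our tools come from earlier work. Posterior lists and the counting of short strings are from [1]. The block prior and the additivity of posterior variances are from Huang et al. [3]. Bounding information by $\chi^2$ contraction follows [5], [6], and we use the tensorization arguments of [11], [12]. Our encoders combine rejection sampling [8] with the assignment of different parts of the domain to different users [7]. Communication through silence is studied in [9].

### B. Our Contributions

Our main result, Theorem 1, is

$$
C_{\rm het}\asymp 1+m\,\psi(n/m),\qquad
C_{\rm hom}\asymp \log q+m\log\bigl(2+q\min\{1,g\}\bigr), \tag{3}
$$

where

$$
\psi(\nu)=\begin{cases}\log(2q),&0<\nu\le1,\\ \log(2q/\nu),&1\le\nu\le q,\\ \max\{1/k,\ \log q/\log\nu\},&\nu\ge q.\end{cases}
$$

Here $m$ is, up to constants, the number of active entries that the server must see. The factor $\psi(\nu)$ is the price of one entry when $\nu$ users are available per entry. We will often use that $\psi$ is nonincreasing and that $\psi(2\nu)\ge\psi(\nu)/3$.

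**Table I.** Orders of the optimal costs for $0<D\le k/2$.

| Number of users | $C_{\rm het}$ | $C_{\rm hom}$ |
|---|---|---|
| $n\le n_0$ | $nk\log q$ | $nk\log q$ |
| $n_0\le n\le kn_0$ | $kn_0\log q$ | $kn_0\log q$ |
| $kn_0\le n\le dn_0$ | $kn_0\log(2dn_0/n)$ | $kn_0\log q$ |
| $n\ge dn_0$ | $n_0\max\left\{1,\dfrac{k\log q}{\log(n/(kn_0))}\right\}$ | $kn_0\log q$ |

Two further theorems give exact constants. Theorem 2 shows that

$$
C_{\rm het}\sim(1-\delta)\,t\log\bigl(q\min\{1,t/n\}\bigr)
$$

whenever $q,t\to\infty$ and $n=o(n_0)$. The same formula holds for $C_{\rm hom}$ if $t\ge nq^{-o(1)}$. This range allows $d$ to be polynomial in $N$, and even smaller than $N$ when $D=o(k)$. Theorem 3 shows that both bounds in (2) are tight up to $O(1)$ for fixed parameters.

Section III describes the protocols, Section IV gives the converses and the characterizations, and Section V compares the two models. The appendices contain the full proofs.

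## III. Upper Bounds via Sampling with Silence

In all our protocols, user $i$ first pads its support to a set $S_i\subseteq[d+k]$ of size exactly $k$, using $k$ dummy coordinates. The server estimates the padded histogram, still called $u$, and then deletes the dummy coordinates. This cannot increase the error.

A user who speaks rarely can use short messages, because the decision to speak is itself informative.

**Lemma 1 (Sample reports).** *Let $j\in[k]$ and $p\in(0,1/2]\cup\{1\}$. There is an encoder whose message is nonempty with probability $p$ and, in that case, reveals a uniformly random $j$-subset of $S_i$. Its expected length is at most $p\,[2+\log(1+p(4q)^j)]$.*

We call this message a *$(p,j)$-report*. A constant multiple of $m$ reported entries suffices for accuracy. When $D$ is close to $k$, the server obtains this guarantee by shrinking the unbiased estimate toward zero.

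**Lemma 2 (Heterogeneous upper bound).** $C_{\rm het}\lesssim1+m\psi(n/m)$.

Homogeneous users cannot be given independent public samples. We give them one common random set of coordinates instead. This set may miss the histogram when a few coordinates carry most of its mass. The server can detect that event and fall back on a single sampled entry.

**Lemma 3 (Homogeneous upper bound).** $C_{\rm hom}\lesssim\log q+m\log(2+q\min\{1,g\})$.

## IV. Lower Bounds on Communication

We absorb the server's randomness into $R$ and assume $\hat u\ge0$, since taking positive parts cannot increase the error. For random inputs $X_i$, put $Z=\sum_iX_i$ and $z=n\hat u$. We use two priors, each built on $k$ disjoint blocks of $b$ coordinates.

Under the **block prior**, each user independently activates one uniform coordinate in each block. For $a$ in the blocks, set

$$
\pi_i(a)=\mathbb P(X_i(a)=1\mid M_i,R),\qquad \Pi(a)=\sum_i\pi_i(a),\qquad\lambda=n/b.
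$$

The pairs $(X_i,M_i)$ are independent given $R$. Hence $\Pi(a)=\mathbb E[Z(a)\mid M,R]$, and

$$
V:=\sum_a\mathbb E(\Pi(a)-\lambda)^2=\sum_{i,a}\mathbb E(\pi_i(a)-1/b)^2 .
$$

For $\tau>0$, let $J_i=|\{a:X_i(a)=1,\ \pi_i(a)>\tau\}|$ and $J=\sum_iJ_i$.

Under the **planted prior** of strength $\alpha\in(0,1]$, we take $b=r\lfloor q/r\rfloor$ and split the blocks into $G=kb/r$ groups of size $r$. One uniform coordinate is marked in each group, independently, and $\theta$ is the indicator vector of the marks. Given $\theta$, each user independently activates one coordinate per block, choosing $a$ with probability

$$
u_\theta(a)=\frac{1+\alpha(r\theta(a)-1)}{b}.
$$

Write $I=I(\theta;M\mid R)$.

**Lemma 4 (Accuracy requires likely coordinates).**

*(a) Suppose every $X_i$ has exactly $k$ ones. Let the set $A$ be determined by $(M,R)$, with $\mathbb P(Z(a)\ge1\mid M,R)\le\kappa$ for all $a\notin A$. Then, writing $Z(A)=\sum_{a\in A}Z(a)$,*

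$$
\mathbb P(\text{success},\ Z(A)<t)\le2\kappa .
$$

*(b) Under the block prior, there is an integer variable $J'\ge0$ such that*

$$
\mathbb P(\text{success},\ J+J'<t)\le4\tau,\qquad \mathbb EJ'\le\lambda\sum_a\mathbb P(\Pi(a)>\tau).
$$

The corresponding error term in [1, Lemma 2] is at least $n^2k\tau$. Lemma 4 permits a constant threshold $\tau$ for any number of users.

**Lemma 5 (Information per transmitted bit).** *Consider a protocol of cost $C$. Define $V$ under a block prior with $q/(2r)\le b\le q$, and $I$ under the planted prior. For every $\nu\ge1$,*

$$
\max\{V,\ I/\alpha^2\}\lesssim\frac n\nu+\frac C{\psi(\nu)} .
$$

*Proof sketch.* On receiving a string of probability $w$, the server gains at most a constant times

$$
F(w)=\min\left\{k,\ \frac1{qw},\ \frac{\log(1/w)}{\log q}\right\} \tag{4}
$$

in either measure. The middle bound handles short strings, of which there are few. The other two bounds charge long strings to their length.

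The homogeneous converse follows from the heterogeneous one by simulation.

**Lemma 6 (Removing users).** *For $1\le n'\le n$ and $D'=\min\{2D,(k+D)/2\}$, with $k,d,\delta$ unchanged,*

$$
C_{\rm het}(n',D')\le2\,C_{\rm hom}(n,D).
$$

**Theorem 1 (Characterization for any number of users).** *Fix $0<\delta<1$. Both relations in (3) hold uniformly over all $n,k\ge1$, all $d$ satisfying (1), and all $0\le D<k$.*

**Theorem 2 (First-order characterization).** *Fix $0<\delta<1$, and let $n,k,d,D$ vary so that $q\to\infty$, $t\to\infty$ and $nD^2/(dk)\to0$. Put $\nu=\max\{1,n/t\}$. Then*

$$
C_{\rm het}\sim(1-\delta)\,t\log\frac{d}{k\nu}.
$$

*If also $\log\nu=o(\log q)$, then $C_{\rm hom}\sim C_{\rm het}$.*

The threshold $n_0$ in Theorem 2 is of the right order. If $D\le k/2$ and $n/n_0\to\infty$, then $\nu\le2$, whereas Theorem 1 bounds both costs by $O(m\log q)=o(t\log q)$.

**Theorem 3 (Bounded remainder).** *For fixed $n,k,D$ and $0\le\delta<1$, as $d\to\infty$,*

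$$
C_{\rm het}=(1-\delta)t\log d+O(1),\qquad C_{\rm hom}=\Lambda(\delta)\log d+O(1).
$$

## V. The Communication Cost of Homogeneity

In the regime treated in [1], the ratio $C_{\rm hom}/C_{\rm het}$ tends to one as $t\to\infty$. With many users it can be large. A heterogeneous protocol conveys information through the identity of each speaker, and a homogeneous protocol cannot exploit this.

**Theorem 4 (Cost of homogeneity).** *Under the assumptions of Theorem 1, with $k,d,D,\delta$ held equal,*

$$
C_{\rm hom}(n)\asymp\max_{1\le n'\le n}C_{\rm het}(n'),\qquad \frac{C_{\rm hom}}{C_{\rm het}}\lesssim k\log\frac dk .
$$

*The ratio is $\asymp k\log(d/k)$ whenever $0<D\le k/2$ and $n\ge kn_0q^k$.*

## VI. Conclusion

We determined the order of the communication cost of sparse histogram aggregation for any number of users and in both encoder models. We also extended the first-order characterization to $n=o(dk/D^2)$ and showed that the remainder is bounded for fixed parameters. The leading constant for $n\gtrsim dk/D^2$ remains open, as does the optimal dependence on $\delta$ when $\delta$ varies with the other parameters.

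## Appendix A. Omitted Proofs in Section III

### A. Proof of Lemma 1

Let $T_1,T_2,\dots$ be public, independent, uniform $j$-subsets of $[d+k]$. Let $H$ be the first index with $T_H\subseteq S_i$. Then $H$ is geometric with parameter

$$
\kappa=\binom kj\Big/\binom{d+k}j\ge\left(\frac k{e(d+k)}\right)^j\ge(4q)^{-j},
$$

and $T_H$ is a uniform $j$-subset of $S_i$, independent of $H$.

If $p=1$, send $H$ in binary. By Jensen's inequality, the expected length is at most $1+\log(1/\kappa)$.

If $p\le1/2$, the event $H\le\lceil2p/\kappa\rceil$ has probability at least $1-e^{-2p}\ge p$. Thin this event with a private coin to probability exactly $p$, and send $H$ only on the thinned event. The message then has at most $2+\log(1+p/\kappa)$ bits. ∎

### B. Proof of Lemma 2

Put $c=\delta/32$ and $\gamma=g/k$. Let $K$ be a sufficiently large integer depending on $\delta$.

*Estimation.* Suppose that the users send independent $(p,j)$-reports satisfying

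$$
s:=npj\ge Km,\qquad\text{and either } p=1\text{ or }np\ge K. \tag{5}
$$

Let $Y(a)$ count the reports containing $a$. It is a sum of independent Bernoulli variables and has mean $su(a)/k$. Thus $\tilde u=kY/s$ is unbiased, and

$$
\mathbb E\|\tilde u-u\|_1\le\sum_a\sqrt{ku(a)/s}\le k\sqrt{2d/s}.
$$

Suppose first that $\gamma>c/4$. Since $Kgn_*\le s\le nk$ and $K\gamma>1$, we have $n_*=n_0<\infty$. The expected error is then at most $D\sqrt{2/(K\gamma)}\le\delta D$, so $\tilde u$ is accurate by Markov's inequality.

Suppose now that $\gamma\le c/4$. Output $\hat u=4\gamma\tilde u=\omega Y$, where

$$
\omega=\frac{4g}s\le\frac4K\max\left\{\frac1n,\frac1q\right\}.
$$

With $\Delta=\sum_a(\hat u(a)-u(a))_+$, the error is

$$
\|\hat u-u\|_1=k-\|\hat u\|_1+2\Delta. \tag{6}
$$

Coordinates with $u(a)=0$ contribute nothing to $\Delta$. Coordinates with $0<u(a)<\omega$ exist only if $\omega>1/n$, in which case $\omega\le4/(Kq)$. Their total mass is at most $2d\omega\le8k/K\le ck$, so they contribute at most $4\gamma ck=4cg$ to $\mathbb E\Delta$.

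For each remaining coordinate, $h=u(a)/\omega\ge1$. Writing $Y=Y(a)$, we have $(Y-h)_+\le Y(Y-1)/h$ and $\mathbb E[Y(Y-1)]\le(\mathbb EY)^2$. The contribution of $a$ is therefore at most $(\mathbb E\hat u(a))^2/u(a)=16\gamma^2u(a)$. These contributions sum to at most $4cg$.

Hence $\mathbb P(\Delta>g/2)\le16c=\delta/2$. Also, $\|\hat u\|_1$ is distributed as $4g\operatorname{Bin}(n,p)/(np)$. By Chebyshev's inequality, it is below $2g$ with probability at most $4(1-p)/(np)\le\delta/2$. Outside these two events, (6) is at most $k-g=D$.

*Choice of parameters.* Put $\nu=n/m$.

If $Km>N$, use $(1,k)$-reports, which reveal $u$ exactly. If $Km\le N$ and $\nu\le2K$, use $p=1$ and $j=\lceil Km/n\rceil$, which satisfy (5). In both cases $\nu\le2K$ and $nj\le3Km$. The cost is thus $\lesssim m\log q\lesssim m\psi(\nu)$.

If $\nu>2K$, take

$$
j=\min\bigl\{k,\max\{1,\lfloor\log_{4q}\nu\rfloor\}\bigr\},\qquad p=\frac{K\lceil m/j\rceil}n\le\frac K\nu\le\frac12 .
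$$

Then (5) holds, and the cost is at most $K\lceil m/j\rceil\,[2+\log(1+K(4q)^j/\nu)]$. For $\nu\le4q$, we have $j=1$ and the bracket is $\lesssim\psi(\nu)$. For $\nu>4q$, the bracket is $\lesssim1$ and $1/j\lesssim\psi(\nu)$. ∎

### C. Proof of Lemma 3

Put $\eta=\delta/3$, $K=4/\eta^2$, $K'=2K^2/\eta^2$, and

$$
\beta=\min\{1,Kg/k\},\qquad p=\min\{1,K'n_0/n\}.
$$

A public set $T\subseteq[d+k]$ contains each coordinate independently with probability $\beta$. Using independent private coins, every user does the following.

1. With probability $p$, it describes $S_i\cap T$, sending nothing if this set is empty.
2. With probability $\min\{1,K/n\}$, it sends a $(1,1)$-report based on a common public sequence.

The two parts are joined with constant-factor overhead, and the message is empty if both parts are.

*Accuracy.* Let $\tilde u$ be the sum of the padded inputs selected in part 1, divided by $np$. The server knows $\tilde u$ on $T$. If $p=1$ then $\tilde u=u$, and otherwise $\mathbb E\|\tilde u-u\|_1\le\sqrt{2dk/(np)}$. In both cases,

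$$
\mathbb E\|\tilde u-u\|_1\le D\sqrt{2/K'}=\eta D/K.
$$

If $\beta=1$, the output $\tilde u$ is therefore accurate.

Let $\beta<1$. Since $T$ is independent of $\tilde u$, the event

$$
\mathcal E=\{\|(\tilde u-u)\mathbf 1_T\|_1\le g\}
$$

has probability at least $1-\eta$. If $\tilde u(T)\ge3g$, the server outputs $\tilde u\mathbf 1_T$. On $\mathcal E$ we then have $u(T)\ge2g$, so the error is at most $k-u(T)+g\le D$.

If $\tilde u(T)<3g$, the server picks a uniformly random report from part 2, reads its coordinate $a$, and outputs $g\mathbf 1_{\{a\}}$. This succeeds if $u(a)\ge g$. A report exists with probability at least $1-e^{-K}\ge1-\eta$, and in that case $a$ has law $u/k$.

Let $L=\{a:u(a)<g\}$. If $u(L)<\eta k$, the total failure probability is at most $3\eta$. Otherwise, $u(T\cap L)$ has mean $\mu\ge K\eta g$ and variance at most $g\mu$. It is then at least $\mu/2\ge4g$ except with probability $4/(K\eta)=\eta$. Together with $\mathcal E$, this gives $\tilde u(T)\ge3g$, so the failure probability is at most $2\eta$.

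*Cost.* Part 2 costs $\lesssim\log q$. In part 1, let $\sigma=|S_i\cap T|$. Encode the successive gaps of $S_i\cap T$ inside the ordered set $T$, using a prefix code with at most $1+2\log x$ bits for a gap $x$. By concavity, this takes at most $2\sigma\log(2|T|/\sigma)$ bits. We have

$$
\mathbb E\sigma=\beta k,\qquad \mathbb E\bigl[|T|\mathbf 1\{\sigma\ge1\}\bigr]\le\beta k+\beta d\min\{1,\beta k\}.
$$

By the log-sum inequality, a selected user sends at most $2\beta k\log(2+2q\min\{1,\beta k\})$ bits on average. Finally, $np\le K'n_*$ and $\beta k\le Kg$. ∎

## Appendix B. Omitted Proofs in Section IV

### A. Proof of Lemma 4

(a) On success,

$$
\sum_a\bigl(2\min\{Z(a),z(a)\}-z(a)\bigr)=N-\|Z-z\|_1\ge ng>t-1 .
$$

Each summand is at most $Z(a)$, and also at most $z(a)(2\cdot\mathbf 1\{Z(a)\ge1\}-1)$. Use the first bound on $A$ and the second off $A$. If $Z(A)\le t-1$, we obtain

$$
\sum_{a\notin A}z(a)\mathbf 1\{Z(a)\ge1\}>\frac12\sum_{a\notin A}z(a).
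$$

Given $(M,R)$, the left side has mean at most $\kappa\sum_{a\notin A}z(a)$. Markov's inequality proves the claim.

(b) Apply (a) with $A=\{a:\Pi(a)>2\tau\}$ and $\kappa=2\tau$. Let $J'$ count the pairs $(i,a)$ with $X_i(a)=1$ and $\Pi(a)-\pi_i(a)>\tau$. Then $Z(A)\le J+J'$. Given $R$, the variable $X_i(a)$ has mean $1/b$ and is independent of $\Pi(a)-\pi_i(a)$, which is at most $\Pi(a)$. Summing over $i$ and $a$ bounds $\mathbb EJ'$. ∎

### B. Proof of Lemma 5

If $b=1$ then $V=0$, so assume $b\ge2$. Fix $R$ and one user, and identify its input with $\xi\in[b]^k$. Under both priors, $\xi$ has the uniform law $\mathsf U^{\otimes k}$. For a string $y$, let $f(\xi)$ be the probability of sending $y$, and let $w=\mathbb Ef>0$. The posterior $\mu$ of $\xi$ has density $f/w\le1/w$. Therefore

$$
\mathrm{KL}(\mu\|\mathsf U^{\otimes k})\le\log(1/w),\qquad\chi^2(\mu\|\mathsf U^{\otimes k})\le1/w .
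$$

In particular, by superadditivity, its block marginals $\mu_j$ satisfy

$$
\sum_j\mathrm{KL}(\mu_j\|\mathsf U)\le\log(1/w). \tag{7}
$$

Let $\phi(x)=x\ln x-x+1\ge0$. The ratio $\phi(x)/(x-1)^2=\int_0^1\frac{1-s}{1+s(x-1)}\,ds$ decreases in $x$, and its value at $x=b$ is $\gtrsim(\log b)/b$. Hence every law $p$ on $[b]$ satisfies

$$
\mathrm{KL}(p\|\mathsf U)=\frac{\log e}b\sum_a\phi(bp(a))\gtrsim\|p-\mathsf U\|_2^2\log b. \tag{8}
$$

*Step 1: one string under the block prior.* Let $v=\sum_j\|\mu_j-\mathsf U\|_2^2$. Clearly $v\le k$, and (7) and (8) give $v\lesssim\log(1/w)/\log b$. By orthogonality,

$$
v=\frac1{bw^2}\sum_j\operatorname{Var}\bigl(\mathbb E[f\mid\xi_j]\bigr)\le\frac{\operatorname{Var}f}{bw^2}\le\frac1{bw}. \tag{9}
$$

Thus $v\lesssim F(w)$, with $F$ as in (4).

*Step 2: one string under the planted prior.* Let $\theta_j$ denote the marks in block $j$, let $P$ be their law, and let $W$ be the posterior channel from $\xi_j$ to $\theta_j$. For a law $p$ on $[b]$, the density of $pW$ with respect to $P$ is

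$$
1+\alpha\sum_a(p(a)-1/b)(r\theta(a)-1).
$$

The vector $(r\theta(a)-1)_a$ is centered, and its covariance matrix has operator norm $r$. Hence

$$
\chi^2(pW\|P)\le r\alpha^2\|p-\mathsf U\|_2^2=\frac{r\alpha^2}b\chi^2(p\|\mathsf U). \tag{10}
$$

The posterior of $\theta$ given $y$ is $\mu W^{\otimes k}$. Put $\iota=\mathrm{KL}(\mu W^{\otimes k}\|P^{\otimes k})$.

The $\chi^2$ contraction coefficient of a channel at a given input law is the squared maximal correlation of input and output. For a product of independent pairs, it equals the largest individual coefficient [11]. So (10) gives $\iota\lesssim\alpha^2/(bw)$.

Next, let $p_j$ be the law of $\xi_j$ given $\xi_{<j}$ under $\mu$. The posterior law of $\theta_j$ given $\theta_{<j}$ is a mixture of the laws $p_jW$. The chain rule, convexity and (10) give

$$
\iota\le\sum_j\mathbb E_\mu\mathrm{KL}(p_jW\|P)\lesssim\alpha^2\sum_j\mathbb E_\mu\|p_j-\mathsf U\|_2^2 .
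$$

The last sum is at most $k$. By (8) and the chain rule, it is also $\lesssim\log(1/w)/\log b$. Thus $\iota\lesssim\alpha^2F(w)$.

*Step 3: summing over strings.* Let $w_y$ be the probability of $y$, and let $\ell=\sum_yw_y|y|$. For $0<\eta\le1$, put $\rho_y=(\eta/\nu)2^{-(1+\eta)|y|}$, so that $\sum_y\rho_y\le2/\nu$. Since $w\log(1/w)\le w\log(1/\rho)+\rho$, every $L>0$ satisfies

$$
\sum_{|y|\ge L}w_y\log\frac1{w_y}\le\left(1+\eta+\frac{\log(\nu/\eta)}L\right)\ell+\frac2\nu. \tag{11}
$$

We claim that

$$
\sum_yw_yF(w_y)\le\frac5\nu+\frac{3\ell}{\psi(\nu)}. \tag{12}
$$

If $\nu\le q$, take $L=\log(2q/\nu)$. There are fewer than $2^{L+1}$ strings shorter than $L$, and each contributes at most $1/q$. Their total is at most $4/\nu$. By (11) with $\eta=1$, the other strings contribute at most $3\ell/L+1/\nu$.

If $\nu>q$, the empty string contributes at most $(1-w_\varnothing)\log e/\log q\le\ell$. The nonempty strings contribute at most $k\ell$. By (11) with $L=\eta=1$, they also contribute at most $2\ell\log\nu/\log q+1/\nu$. This proves (12).

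Now sum (12) over users and average over $R$. Step 1 gives the bound on $V$. The messages are independent given $(\theta,R)$, so $I\le\sum_iI(\theta;M_i\mid R)$, and Step 2 gives the bound on $I$. ∎

### C. Proof of Lemma 6

Take a homogeneous protocol for $n$ users. Real user $i\le n'$ simulates $c_i$ virtual users, all with input $x_i$. It concatenates their nonempty messages and follows each bit by a flag marking whether a message ends there. This doubles the length.

Given $R$, these $c_i$ messages are i.i.d. The server therefore reproduces their joint law by adding the missing empty strings and ordering the result uniformly at random. It then computes the original output $\hat u$. We use this simulation in two ways.

First, take $c_i=\lfloor n/n'\rfloor$, and let the server simulate the remaining virtual users with input zero. The virtual histogram is $\rho u$, where $\rho=n'\lfloor n/n'\rfloor/n\ge1/2$. On success, $\hat u/\rho$ has error at most $2D$.

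Second, take $c_i\in\{\lfloor n/n'\rfloor,\lceil n/n'\rceil\}$ with sum $n$, and let $u'$ be the virtual histogram. Then

$$
u-\frac{u'}2=\sum_i\left(\frac1{n'}-\frac{c_i}{2n}\right)x_i
$$

has nonnegative coefficients summing to $1/2$. On success, $\hat u/2$ therefore has error at most $(k+D)/2$. ∎

### D. Proof of Theorem 1

Lemmas 2 and 3 give the upper bounds. Consider an accurate protocol of cost $C$.

First give all users the same vector, chosen uniformly from $r$ vectors with disjoint supports of size $k$. Since $D<k$, an output can succeed for at most one of them. The probability that the protocol succeeds with all users silent is thus at most $1/r$. Hence $C\ge1-\delta-1/r\gtrsim1$.

To finish the heterogeneous bound, it suffices to find $K=K(\delta)$ such that

$$
m\le K\bigl(n/\nu+C/\psi(\nu)\bigr)\qquad\text{for all }\nu\ge1. \tag{13}
$$

Indeed, $\nu=\max\{1,2Kn/m\}$ then gives $C\ge m\psi(\nu)/(2K)\gtrsim m\psi(n/m)$. Put $\tau=(1-\delta)/8$ and $\varepsilon_0=(1-\delta)/20$.

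*Case 1: $n\le\tau\lfloor q\rfloor$.* Use the block prior with $b=\lfloor q\rfloor$, so that $\lambda\le\tau$. On $A=\{a:\Pi(a)>2\tau\}$ we have $\Pi(a)\le2(\Pi(a)-\lambda)^2/\tau$. Lemma 4(a) gives

$$
(1-\delta-4\tau)\,t\le\mathbb EZ(A)=\mathbb E\,\Pi(A)\le2V/\tau .
$$

Thus $m\le t\lesssim V$, and Lemma 5 yields (13).

*Case 2: $n>\tau\lfloor q\rfloor$ and $n_*<q/\varepsilon_0^2$.* Here $m\lesssim1+gq$. Use the planted prior with $\alpha=1$, so that only marked coordinates can be active. Set

$$
\kappa=\tfrac25(1-\delta),\qquad A=\{a:\mathbb P(\theta(a)=1\mid M,R)>\kappa\}.
$$

We have $\kappa-1/r\ge(1-\delta)/15$. By Pinsker's inequality, each group that meets $A$ has a posterior at divergence $\gtrsim1$ from uniform. The groups are independent under the prior, so $\mathbb E|A|\lesssim I$. Lemma 4(a) gives $\mathbb P(Z(A)\ge t)\ge(1-\delta)/5$. In particular, $I\gtrsim1$ and $\mathbb EZ(A)\gtrsim t$.

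Given $\theta$, the inputs follow a block prior on the marked coordinates, with block size $b/r\ge q/(2r)$. Let $\Pi_\theta$ and $V_\theta$ be the associated quantities, and let $\lambda'=nr/b\gtrsim1$. The inequality $x\le2\lambda'+(x-\lambda')^2/\lambda'$ gives

$$
t\lesssim\mathbb EZ(A)=\mathbb E\sum_{a\in A:\,\theta(a)=1}\Pi_\theta(a)\le2\lambda'\,\mathbb E|A|+\mathbb EV_\theta/\lambda' .
$$

Since $t/\lambda'\ge gb/r\gtrsim gq$, we obtain $m\lesssim I+\mathbb EV_\theta$. Lemma 5 bounds both terms and yields (13).

*Case 3: $n_*\ge q/\varepsilon_0^2$.* Put $\varepsilon=\sqrt{q/n_*}$ and use the planted prior with $\alpha=\varepsilon/\varepsilon_0\le1$. Then $D\le k\varepsilon$ and $\mathbb E\|u-u_\theta\|_1\le\sqrt{dk/n}\le k\varepsilon$. By Markov's inequality, with probability at least $\frac34(1-\delta)$,

$$
\|\hat u-u_\theta\|_1\le\frac{5k\varepsilon}{1-\delta}=\frac{\alpha k}4 .
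$$

If $\theta$ and $\theta'$ differ in $h$ groups, then $\|u_\theta-u_{\theta'}\|_1=2\alpha kh/G$. Let $\hat\theta$ minimize $\|\hat u-u_{\hat\theta}\|_1$. It agrees with $\theta$ in at least $3G/4$ groups with probability $p_1\ge\frac34(1-\delta)$.

If $\hat\theta$ were independent of $\theta$, the number of agreements would be $\operatorname{Bin}(G,1/r)$. The same event would then have probability

$$
p_0\le\min\left\{\frac4{3r},\ 2^Gr^{-3G/4}\right\}\le\min\left\{\frac49(1-\delta),\ 2^{-G/2}\right\}.
$$

By data processing,

$$
I\ge\mathrm{KL}\bigl(\mathrm{Ber}(p_1)\|\mathrm{Ber}(p_0)\bigr)\ge\max\{2(p_1-p_0)^2,\ p_1G/2-1\}\gtrsim G\gtrsim d .
$$

Thus $m\le2kn_*=2d/\varepsilon^2\lesssim I/\alpha^2$, and Lemma 5 again yields (13).

*Homogeneous encoders.* Combine Lemma 6 with the heterogeneous bound. Taking $n'=1$ gives $C_{\rm hom}\gtrsim\log q$.

Next take $n'=\lfloor n_*\rfloor$. The new parameters satisfy $g'\ge g/2$ and $n_0'\ge n_0/4$, so $m'\ge\lceil gn_*/8\rceil$. Hence $m'\ge m/8$ and $n'/m'\le8/g$. It follows that $C_{\rm hom}\gtrsim1+m\psi(1/g)$. It remains to check that

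$$
1+m\psi(1/g)\gtrsim m\log\bigl(2+q\min\{1,g\}\bigr). \tag{14}
$$

If $gq\ge1$, this follows from $\psi(1/g)=\log(2q\min\{1,g\})$. If $gq<1$, then $D>3k/4$ and $n_0<2q$, so $m\le2$ and the right side is bounded. ∎

### E. Proof of Theorem 2

We have $q/\nu\to\infty$. Indeed, $\nu\le2$ when $D\le k/2$, and $\nu/q\le n/q\le4n/n_0$ when $D>k/2$.

*Upper bound.* As in [1], the server gives weight $1/n$ to each reported entry, and it succeeds if at least $t$ entries are reported. Put $t'=t+t^{2/3}$.

For a homogeneous protocol, each user draws $j$ from $\operatorname{Bin}(k,\min\{1,t'/N\})$. If $j>0$, it sends $j$ in unary, followed by a $(1,j)$-report based on common public sequences. The cost is at most $t'(\log q+O(1))$. This is $\sim t\log(q/\nu)$ when $\log\nu=o(\log q)$, and in particular when $\nu\le4$.

When $\nu>4$, independent $(t'/n,1)$-reports give a heterogeneous protocol of cost at most $t'(\log(q/\nu)+O(1))$.

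By Chebyshev's inequality, both protocols fail with probability $o(1)$. Run them with public probability $1-\delta+o(1)$, and keep all users silent otherwise.

*Lower bound.* Take an accurate protocol of cost $C$. We may assume $C\le t\log(q/\nu)$. Use the block prior with $b=\lfloor q\rfloor$, and fix small $\tau,\eta\in(0,1/2)$.

*Step 1: the price of an identified entry.* Fix $R$, a user $i$, and a string $y$ of probability $w$. Let $h_y$ be the conditional mean of $J_i$. It equals the sum of the posterior marginals that exceed $\tau$.

Since $\phi\ge0$ and $\phi(x)\ge x\ln(x/e)$, inequality (7) gives $h_y\le\log(1/w)/\log(b\tau/e)$. For $\pi>\tau\ge2/b$ we have $\pi\le4(\pi-1/b)^2/\tau$, so (9) gives $wh_y\le4/(\tau b)$.

Take $L=\log\frac{\eta b\tau}{e\nu}\sim\log(q/\nu)$. By the second bound, strings shorter than $L$ contribute at most $3\eta/\nu$ to $\sum_yw_yh_y$. For the other strings, use the first bound, (11), and the identity $L+\log(\nu/\eta)=\log(b\tau/e)$. Summing over users and using $n/\nu\le t$, we obtain

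$$
\mathbb EJ\le(1+\eta)\,C/L+(3\eta+o(1))\,t. \tag{15}
$$

*Step 2: the number of identified entries.* We show that

$$
\mathbb EJ\ge(1-\delta-4\tau-o(1))\,t. \tag{16}
$$

By passing to subsequences, we may assume that $\lambda=n/b$ either tends to zero or is bounded away from zero.

Suppose $\lambda\to0$. Lemma 5 gives $V=O(t)$, so Chebyshev's inequality gives $\sum_a\mathbb P(\Pi(a)>\tau)\le4V/\tau^2=O(t)$. Lemma 4(b) then gives $\mathbb EJ'=o(t)$, and (16) follows.

Suppose $\lambda$ is bounded away from zero. Condition on $(M,R)$ and write $\mathbb E'$ for the conditional expectation. The inputs remain independent. Put

$$
\sigma_a^2=\sum_i\pi_i(a)(1-\pi_i(a)),\qquad\Sigma=\sum_a\sigma_a^2,\qquad\Gamma=\sum_a(\sigma_a^2+3\sigma_a^4),\qquad H=\mathbb E'\|Z-z\|_1 .
$$

Each $Z(a)$ is a sum of independent Bernoulli variables, so its fourth central moment is at most $\sigma_a^2+3\sigma_a^4$. Also $\mathbb E'|Z(a)-\Pi(a)|\le2\,\mathbb E'|Z(a)-z(a)|$. Hölder's inequality between the first and fourth moments therefore gives

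$$
\Sigma^3\le4H^2\Gamma .
$$

Since $\sigma_a^2\le\Pi(a)$ and $\mathbb E\Pi(a)^2\le\lambda+\lambda^2$, we have $\mathbb E\Gamma\le N(4+3\lambda)$. Changing one input changes $\|Z-z\|_1$ by at most $2k$. Its conditional variance is thus at most $nk^2$, by the Efron–Stein inequality [13, Chapter 3].

By accuracy and the inequalities of Chebyshev and Markov, with probability at least $1-\delta-2\tau$,

$$
H\le nD+k\sqrt{n/\tau}\qquad\text{and}\qquad\Gamma\le N(4+3\lambda)/\tau .
$$

On this event,

$$
(\Sigma/N)^3=O\bigl(\lambda D^2/k^2+\lambda/n\bigr)=O(n/n_0+1/q)=o(1).
$$

The marginals $\pi_i(a)\le\tau$ have total mass at most $2\Sigma$, so $\mathbb E'J\ge N-2\Sigma$. Since $N\ge t$, this proves (16).

Combining (15) and (16), and then letting $\tau,\eta\downarrow0$, completes the proof. ∎

### F. Proof of Theorem 3

The upper bounds are (2). For the converse, use the block prior with $b=\lfloor q\rfloor$ and put $B=\log b$. For $0\le s\le B$, define

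$$
\tau=2^{-s/(2k)},\qquad U_i^{(s)}=\min\left\{k,\left\lfloor\frac{|M_i|+s}B\right\rfloor\right\}.
$$

Since $\sum_a\Pi(a)=N$ and $\tau^2\ge1/b$, Lemma 4(b) gives $\mathbb EJ'\le nN/(b\tau)\le nN\tau$. Hence

$$
\mathbb P(J<t)\le\delta+(4+nN)\tau .
$$

If $J_i=j>U_i^{(s)}$, then $|M_i|<jB-s$, and there are at most $2^{1-s}b^j$ such strings. Given $R$, the list $\{a:\pi_i(a)>\tau\}$ of a fixed string has at most $1/\tau$ coordinates in each block. A random input meets this list in $j$ or more blocks with probability at most $\binom kj(\tau b)^{-j}$. Therefore

$$
\mathbb P\bigl(J_i>U_i^{(s)}\bigr)\le2^{1-s}\sum_{j=1}^k\binom kj\tau^{-j}\le2^{k+1}\tau .
$$

It follows that, for some $K=K(n,k)$,

$$
\mathbb P\Bigl(\sum_iU_i^{(s)}<t\Bigr)\le\delta+K2^{-s/(2k)}. \tag{17}
$$

The identity $\int_0^B\lfloor(x+s)/B\rfloor\,ds=x$ gives

$$
C\ge\int_0^B\mathbb E\sum_iU_i^{(s)}\,ds .
$$

By (17), the integrand is at least $(1-\delta-K2^{-s/(2k)})\,t$. Since $B=\log d-O(1)$, the heterogeneous claim follows.

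For a homogeneous protocol, the $U_i^{(s)}$ are i.i.d. given $R$. The integrand is then at least $\Lambda(\delta+K2^{-s/(2k)})$, where $\Lambda(x)=0$ for $x\ge1$. It remains to bound the decrease of $\Lambda$.

If $\delta>0$, public mixing shows that $\Lambda$ is convex, and $0\le\Lambda\le N$. Hence $\Lambda(\delta)-\Lambda(\delta+x)\le Nx/\delta$.

If $\delta=0$, put $j_0=\lceil t/n\rceil$, so that $\Lambda(0)\le nj_0$. A policy fails whenever all its levels are below $j_0$. By Jensen's inequality, if it fails with probability at most $x$, then each level is below $j_0$ with probability at most $x^{1/n}$. Hence $\Lambda(0)-\Lambda(x)\le Nx^{1/n}$.

In both cases, the decrease at $x=K2^{-s/(2k)}$ is integrable over $s\in[0,\infty)$. Thus $C\ge\Lambda(\delta)B-O(1)$. ∎

## Appendix C. Omitted Proofs in Section V

### A. Proof of Theorem 4

The homogeneous expression in (3) is nondecreasing in $n$. Hence $C_{\rm het}(n')\le C_{\rm hom}(n')\lesssim C_{\rm hom}(n)$ for $n'\le n$. Conversely, Theorem 1 gives

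$$
C_{\rm het}(1)\gtrsim\log q,\qquad C_{\rm het}(\lfloor n_*\rfloor)\gtrsim1+m\psi(1/g).
$$

By (14), the larger of these is $\gtrsim C_{\rm hom}(n)$.

Since $\psi\ge1/k$, we always have $C_{\rm het}\gtrsim m/k$. We also have $C_{\rm hom}\lesssim m\log q$, which bounds the ratio.

Finally, let $0<D\le k/2$ and $n\ge kn_0q^k$. Then $g\ge1/2$, $m\asymp kn_0$ and $\psi(n/m)\asymp1/k$. Theorem 1 gives $C_{\rm het}\asymp n_0$ and $C_{\rm hom}\asymp kn_0\log q$. ∎
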